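\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\e}{\mathbf{e}}

\title{Bribery for Coalitions in Parliamentary Elections:\\ A Simpler Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Barr, Aumann and Kraus proved that bribery for a coalition with a preferred party is solvable in polynomial time under Plurality, with any electoral threshold, when each voter has a nonnegative price for an arbitrary change of vote. We give a shorter proof. Instead of choosing whom to bribe and then how they vote, we choose the final number of votes of each party. Both the cost and the active votes are then sums over the parties, and one knapsack recurrence solves the problem.

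We also reprove the rest of their classification, for Plurality and Borda under $1$-, \$-, swap- and coalition-shift-bribery. The same recurrence serves all the polynomial cases, and three short reductions from graph problems give all the NP-hard ones. As in the original model, voters are listed individually, seats may be fractional, and the threshold is part of the input.
\end{abstract}

\section{Introduction}
The computational study of bribery asks how hard it is to find a cheap way of changing the result of an election~\cite{FHH,EFS}. In a parliamentary election, the result that matters is often the strength of a group of parties. Barr, Aumann and Kraus~\cite{BAK} modeled this by two problems. The \emph{Coalition-Bribery Problem} (CB) asks for a bribe that gives a coalition a prescribed share of the seats. The \emph{Coalition-Bribery-with-Preferred-party Problem} (CBP) also requires that one party hold a prescribed share of the coalition's seats. An electoral threshold makes these problems delicate, since it may pay to move votes away from the preferred party in order to carry an ally into parliament.

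\paragraph{Types of Bribery.}
We treat the four types of~\cite{BAK}. In $1$-bribery and \$-bribery the briber pays per voter. In swap-bribery and coalition-shift-bribery the payment depends on the pairs of parties whose order is reversed.

\paragraph{Voting Rules and Seat Allocation.}
Points are awarded by Plurality or Borda. The parties that reach the threshold share the seats in proportion to their points.

\paragraph{Results.}
Our main contribution is a simpler proof of the central algorithmic result of~\cite{BAK}, their Theorem~2: under Plurality with a threshold, CBP with \$-bribery is in P. The original algorithm first removes the bribed votes and later reassigns them. It builds one table for the opposition and another for the allies, merges them into a third, and then treats the preferred party separately, according to whether it gains or loses votes.

We avoid these stages by describing a bribe through its final vote counts $x_1,\ldots,x_m$. Each party's contribution to the cost and to the active votes depends only on its own count. The only link between the parties is the equation $\sum_jx_j=n$, where $n$ is the number of voters. So all parties are handled alike, in one table, and we never need to know where a bribed vote ought to go. The complete proof is Section~\ref{sec:main}.

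We then reprove the remaining entries of Table~\ref{tab:results}. The same recurrence replaces the minimum-cost flows of~\cite{BAK}. One exchange argument and one small table replace their separate analyses of a single Borda ballot. One reduction covers Borda with a threshold for all four bribery types. The classification itself is due to~\cite{BAK}.

\begin{table}[t]
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
Bribery type & $1$ & \$ & Swap & Coalition-Shift\\
\hline
Plurality$_0$ & P (C\ref{cor:main}) & P (C\ref{cor:main}) & P (T\ref{thm:plur0}) & P (T\ref{thm:plur0})\\
Plurality$_t$ & P (C\ref{cor:main}) & P (T\ref{thm:main}, C\ref{cor:main}) & NP-hard (T\ref{thm:plurt}) & NP-hard (T\ref{thm:plurt})\\
\hline
Borda$_0$ & P (T\ref{thm:borda0}) & P (T\ref{thm:borda0}) & NP-hard (T\ref{thm:bordaswap}) & P (T\ref{thm:borda0})\\
Borda$_t$ & NP-hard (T\ref{thm:bordat}) & NP-hard (T\ref{thm:bordat}) & NP-hard (T\ref{thm:bordat}) & NP-hard (T\ref{thm:bordat})\\
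\hline
\end{tabular}
\caption{The classification of~\cite{BAK}, with the theorem (T) or corollary (C) that proves each entry here. Every entry holds for both CB and CBP. The subscript $t$ means that the threshold is part of the input, and $0$ that there is none.}
\label{tab:results}
\end{table}

\paragraph{Proofs.}
The algorithms are proved in the main text and the reductions in the appendix. The only outside results we use are the NP-hardness of Independent Set, Clique and Vertex Cover~\cite{GJ}.

\section{Related Work}
\paragraph{Complexity of the Bribery Problem.}
Bribery with unit and individual prices goes back to Faliszewski, Hemaspaandra and Hemaspaandra~\cite{FHH}. Their Plurality algorithm already lowers a candidate's score to a target by buying its cheapest supporters. Swap- and shift-bribery are due to Elkind, Faliszewski and Slinko~\cite{EFS}. Our recurrence is the textbook one for multiple-choice knapsack~\cite{KPP}, with vector weights.

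\paragraph{Parliamentary Elections.}
Put and Faliszewski~\cite{PF} studied shift-bribery for a single party, and proved it NP-hard under Borda with a threshold. Bredereck et al.~\cite{BFF} gave algorithms, including dynamic programs, for promoting a single party under apportionment methods.

\paragraph{Coalitions.}
The closest work is~\cite{BAK}, from which we keep the ideas of running a dynamic program over the parties for Plurality$_t$ and over the voters for Borda$_0$. Barr, Hartman, Aumann and Kraus~\cite{BHAK} present the Plurality results again. The argument outlined for their Theorem~3.1 also selects the bribed voters first and their new votes afterwards. We know of no other proof of the main theorem. The sources of our reductions are given next to the theorems.

\section{Model}
We use the model of~\cite{BAK}. An election has parties $C=\{c_1,\ldots,c_m\}$ and voters $v_1,\ldots,v_n$, and voter $v_i$ ranks the parties in an order $O_i$. Under \textbf{Plurality}, an order gives one point to its top party. Under \textbf{Borda}, it gives each party one point for every party ranked below it.

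Given a threshold $t\in[0,1]$, a party is \emph{active} if it has at least a $t$ fraction of all points. An active party's share of the seats is its score divided by the total score of the active parties. Other parties get no seats.

\subsubsection*{Bribery}
A bribe replaces each $O_i$ by an order $\hat O_i$, and its cost is the sum of the payments to the voters. We say that $y$ \emph{overtakes} $x$ if $y$ is below $x$ in $O_i$ and above it in $\hat O_i$. Such a pair is an \emph{inversion}. All prices are nonnegative, and an unchanged order is free. Let $A\subseteq C$ be the coalition, and call the other parties \emph{outsiders}.
\begin{description}
\item[$1$-bribery:] Any change to $O_i$ costs $1$.
\item[\$-bribery:] Any change to $O_i$ costs $p_i$.
\item[Swap-bribery:] The briber pays $sw_i(x,y)$ for every pair in which $y$ overtakes $x$.
\item[Coalition-shift-bribery:] An outsider may not overtake a member of $A$. An order with $k$ inversions costs $s_i(k)$, where $s_i$ is nondecreasing.
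\end{description}
In the last type, \cite{BHAK} also forbids an outsider to overtake another outsider. Our proofs hold for both versions.

\subsection{Problem Definition}
\begin{definition}[CB]
The input is an election, a threshold $t$, a coalition $A$, prices, a budget $B$ and a target $\varphi\in[0,1]$. The question is whether some permissible bribe of cost at most $B$ gives $A$ at least a $\varphi$ fraction of the allotted seats.
\end{definition}
\begin{definition}[CBP]
The input also contains a party $c_1\in A$ and a ratio $\rho\in[0,1]$. The bribe must in addition give $c_1$ at least a $\rho$ fraction of the seats of $A$.
\end{definition}
Voters are listed individually, and numbers are rationals written in binary. Since CB is the case $\rho=0$, it suffices to give algorithms for CBP and reductions to CB.

\paragraph{Notations.}
The parties fall into three \emph{groups}: $\{c_1\}$, $A\setminus\{c_1\}$ and $C\setminus A$. Let $\e(c)$ be $(1,0,0)$, $(0,1,0)$ or $(0,0,1)$ according to the group of $c$. The \emph{outcome} of a bribe is
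\[
(X,Y,Z)=\sum_{c\text{ active}}\mathrm{score}(c)\,\e(c),
\]
with scores and activity taken after the bribe. The targets are met exactly when
\begin{equation}\label{eq:goal}
X+Y\ge\varphi\,(X+Y+Z)\qquad\text{and}\qquad X\ge\rho\,(X+Y).
\end{equation}
Hence, to solve CBP, it is enough to compute the least cost of every outcome. (If no party is active, the targets hold vacuously. To count this as a failure instead, discard the outcome $(0,0,0)$. Nothing else below changes.)

\paragraph{Example.}
Let $c_1,c_2,c_3$ have $3,2,5$ Plurality votes, with $A=\{c_1,c_2\}$, $t=0.3$, $\varphi=0.6$ and $\rho=0.5$. Moving one vote from $c_3$ to $c_1$ gives the outcome $(4,0,4)$, which fails. Moving it to $c_2$ gives $(3,3,4)$, which succeeds.

\section{Plurality}
\subsection{1-Bribery and \$-Bribery}\label{sec:main}
We begin with the knapsack recurrence. Suppose we have nonempty lists $L_1,\ldots,L_r$ of \emph{options}, each option having a cost $w$ and a label $\lambda\in\mathbb Z_{\ge0}^d$. A \emph{selection} takes one option from each list. Its cost and its label are the sums over the chosen options. Minima over empty sets are $\infty$.

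\begin{lemma}\label{lem:knap}
For fixed $d$, the least cost of a selection with label $z$ can be computed for all $z\in\{0,\ldots,M\}^d$ in $O\big((M+1)^d\sum_j|L_j|\big)$ arithmetic operations.
\end{lemma}
\begin{proof}
Let $F_j(z)$ be this least cost for the first $j$ lists. Then $F_0$ is $0$ at the zero vector and $\infty$ elsewhere. Distinguishing the option taken from $L_j$ gives
\[
F_j(z)=\min\{\,w+F_{j-1}(z-\lambda) : (w,\lambda)\in L_j,\ \lambda\le z\,\}.\qedhere
\]
\end{proof}

Let $n_j$ be the number of \emph{supporters} of $c_j$, the voters who rank it first before the bribe. For $0\le x\le n$, let $w_j(x)$ be the total price of its $\max(0,n_j-x)$ cheapest supporters.

\begin{lemma}\label{lem:cost}
Let $x_1,\ldots,x_m$ be nonnegative integers with sum $n$. Under \$-bribery, the least cost of a bribe that leaves each $c_j$ with exactly $x_j$ votes is $\sum_j w_j(x_j)$.
\end{lemma}
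\begin{proof}
Such a bribe must pay at least $n_j-x_j$ supporters of each $c_j$, so it costs at least $\sum_jw_j(x_j)$. Conversely, buy the $n_j-x_j$ cheapest supporters of every party with $n_j>x_j$. Since $\sum_jx_j=\sum_jn_j$, they are exactly as many as the votes that the other parties lack. Assign them to those parties.
\end{proof}

The total number of points is always $n$, so a party with $x$ votes has $a(x)$ active votes, where $a(x)=x$ if $x\ge tn$ and $a(x)=0$ otherwise.

\begin{algorithm}[h]
\caption{Plurality$_t$-CBP with \$-bribery}\label{alg:main}
\begin{algorithmic}[1]
\STATE For each party $c_j$, form a list with one option for each $x\in\{0,\ldots,n\}$, of cost $w_j(x)$ and label $\big(x,\ a(x)\,\e(c_j)\big)\in\mathbb Z_{\ge0}^4$.
\STATE Compute $F_m$ by Lemma~\ref{lem:knap}, with $M=n$.
\STATE Accept if and only if $F_m(n,X,Y,Z)\le B$ for some $(X,Y,Z)$ satisfying \eqref{eq:goal}.
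\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Algorithm~\ref{alg:main} solves Plurality$_t$-CBP with \$-bribery in polynomial time.
\end{theorem}
\begin{proof}
A selection $x_1,\ldots,x_m$ has label $(n,X,Y,Z)$ exactly when it distributes the $n$ votes among the parties with outcome $(X,Y,Z)$. By Lemma~\ref{lem:cost}, its cost is that of the cheapest bribe producing this distribution. Thus $F_m(n,X,Y,Z)$ is the least cost of the outcome $(X,Y,Z)$, and the answer is correct. The algorithm takes $O(mn^5)$ arithmetic operations, and every finite table entry is a sum of at most $n$ prices.
\end{proof}

Setting $p_i=1$, $\rho=0$ or $t=0$ gives the other cases.

\begin{corollary}\label{cor:main}
Under Plurality, with or without a threshold, CB and CBP are in P for $1$-bribery and \$-bribery.
\end{corollary}

\subsection{Swap-Bribery and Coalition-Shift-Bribery without Threshold}
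When $t=0$ every party is active, so the outcome is a sum over the voters. We therefore use one list per voter.

\begin{theorem}\label{thm:plur0}
Plurality$_0$-CB and Plurality$_0$-CBP are in P for swap-bribery and coalition-shift-bribery.
\end{theorem}
\begin{proof}
Lifting a party $c$ to the top of $O_i$, with no other change, creates only inversions that occur in every order headed by $c$. So this lift is permissible if any such order is, and it is then a cheapest one. Give $v_i$ one option for each permissible lift, with the cost of that lift and label $\e(c)$. Lemma~\ref{lem:knap}, with $M=n$, gives the least cost of every outcome.
\end{proof}

\subsection{Swap-Bribery and Coalition-Shift-Bribery with Threshold}
\begin{theorem}\label{thm:plurt}
Plurality$_t$-CB and Plurality$_t$-CBP are NP-hard for swap-bribery and coalition-shift-bribery, even if each voter charges a fixed price per inversion.
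\end{theorem}
The reduction, in Appendix~\ref{app:plurt}, is from Independent Set. As in the exact-cover reduction of~\cite{BAK}, a party reaches the threshold only by collecting every vote available to it, and padding keeps the other votes out of its reach.

\section{Borda}
\subsection{Borda$_0$}
Again the outcome is a sum over the voters. The \emph{contribution} of an order is $\sum_c b(c)\,\e(c)$, where $b(c)$ is the number of Borda points it gives to $c$. Each coordinate is at most $\binom m2$.

\begin{lemma}\label{lem:ballot}
For $1$-bribery, \$-bribery and coalition-shift-bribery, the least cost $h_i(z)$ of a permissible order for $v_i$ with contribution $z$ can be computed in polynomial time.
\end{lemma}
\begin{proof}
In all three types the cost is a nondecreasing function of the number of inversions. So we look for a permissible order with contribution $z$ and the fewest inversions.

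Such an order has no inversion within a group. Indeed, suppose that $y$ overtakes a party $x$ of its own group, and exchange their places. This keeps the contribution and removes their inversion. The only other pairs affected involve a party $u$ placed between them.
\begin{itemize}
\item If $O_i$ ranks $u$ above both, then $x$ now overtakes $u$ instead of $y$ doing so.
\item If $O_i$ ranks $u$ below both, then $u$ now overtakes $y$ instead of $x$.
\item Otherwise, two more inversions disappear.
\end{itemize}
Whether an inversion is forbidden depends only on the groups of the overtaking and the overtaken party. So the new order is permissible and has fewer inversions, a contradiction.

We can therefore build the order from the top, each step appending the first unplaced party $c$ of one of the groups, in the order $O_i$. The set $S$ of placed parties consists of an initial segment of each group, so it has $O(m^2)$ possible values. The step from $S$ to $S\cup\{c\}$ contributes $(m-1-|S|)\,\e(c)$. It makes $c$ overtake exactly the unplaced parties above it in $O_i$. Let $k(S,c)$ be their number, and allow the step if none of these inversions is forbidden.

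Let $J(S,z)$ be the fewest inversions created by allowed steps that place $S$ and contribute $z$. Then $J(\emptyset,\cdot)$ is $0$ at the zero vector and $\infty$ elsewhere, and
\[
J(S',z)=\min\big\{\,k(S,c)+J\big(S,\ z-(m-1-|S|)\,\e(c)\big)\big\},
\]
where the minimum is over the allowed steps from $S$ to $S'=S\cup\{c\}$, and $J=\infty$ at vectors with a negative coordinate. This table has polynomial size, and $J(C,z)$ is the number we seek.
\end{proof}

\begin{theorem}\label{thm:borda0}
Borda$_0$-CB and Borda$_0$-CBP are in P for $1$-bribery, \$-bribery and coalition-shift-bribery.
\end{theorem}
\begin{proof}
Give $v_i$ an option of cost $h_i(z)$ and label $z$ for each attainable contribution $z$. Lemma~\ref{lem:knap}, with $M=n\binom m2$, gives the least cost of every outcome.
\end{proof}

\paragraph{Swap Bribery.}
As in~\cite{BAK}, one voter and one outsider suffice for hardness. In Appendix~\ref{app:bordaswap} we replace their bisection gadget by the classical encoding of Clique through precedence constraints, in which an edge must follow its endpoints~\cite{GJ}.

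\begin{theorem}\label{thm:bordaswap}
Borda$_0$-CB and Borda$_0$-CBP are NP-hard for swap-bribery, even with one voter.
\end{theorem}

\subsection{Borda$_t$-CB}
\begin{theorem}\label{thm:bordat}
Borda$_t$-CB and Borda$_t$-CBP are NP-hard for each of the four bribery types.
\end{theorem}
The reduction, in Appendix~\ref{app:bordat}, is from Vertex Cover. The idea of pushing all outsiders below the threshold by lifting a large coalition comes from~\cite{BAK}. Vertex voters and edge candidates are used for Borda shift-bribery in~\cite{FMS}. We make the coalition so large that the order among the outsiders is irrelevant, which removes the paired, reversed ballots of~\cite{BAK}.

\section{Conclusions and Future Work}
Each polynomial case of Table~\ref{tab:results} is a knapsack problem, over the parties or over the voters. The algorithms price every outcome, so they also apply when \eqref{eq:goal} is replaced by any other polynomial-time test of $(X,Y,Z)$.

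We have not tried to optimize the running times. Our reductions with a threshold choose $t$ according to the instance, and do not address a fixed $t>0$. The reduction for Theorem~\ref{thm:bordat} needs a large coalition, so it does not recover the single-party hardness result of~\cite{PF}. It would be interesting to find an equally short proof of that result.

\begin{thebibliography}{9}
\bibitem{BAK} H.~Barr, Y.~Aumann and S.~Kraus. Bribery for coalitions in parliamentary elections. arXiv:2503.14707, 2025.
\bibitem{BHAK} H.~Barr, E.~Hartman, Y.~Aumann and S.~Kraus. Coalition tactics: Bribery and control in parliamentary elections. arXiv:2601.07279, 2026.
\bibitem{BFF} R.~Bredereck, P.~Faliszewski, M.~Furdyna, A.~Kaczmarczyk, J.~Kaczmarek, M.~Lackner, C.~Lau{\ss}mann, J.~Rothe and T.~Seeger. How to tamper with a parliament: Strategic campaigns in apportionment elections. \emph{Journal of Computer and System Sciences} 155:103700, 2026.
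\bibitem{EFS} E.~Elkind, P.~Faliszewski and A.~Slinko. Swap bribery. In \emph{Proceedings of SAGT}, 2009. arXiv:0905.3885.
\bibitem{FHH} P.~Faliszewski, E.~Hemaspaandra and L.~A.~Hemaspaandra. How hard is bribery in elections? \emph{Journal of Artificial Intelligence Research} 35:485--532, 2009.
\bibitem{FMS} P.~Faliszewski, P.~Manurangsi and K.~Sornat. Approximation and hardness of shift-bribery. arXiv:1908.10562, 2019.
\bibitem{GJ} M.~R.~Garey and D.~S.~Johnson. \emph{Computers and Intractability}. Freeman, 1979.
\bibitem{KPP} H.~Kellerer, U.~Pferschy and D.~Pisinger. \emph{Knapsack Problems}. Springer, 2004.
\bibitem{PF} T.~Put and P.~Faliszewski. The complexity of voter control and shift bribery under parliament choosing rules. \emph{Transactions on Computational Collective Intelligence} XXIII, 2016.
\end{thebibliography}

\appendix
\section{Proof of Theorem~\ref{thm:plurt}}\label{app:plurt}
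In all three reductions, the input is a simple graph with $N\ge3$ vertices and $q\ge1$ edges, and an integer $1\le k\le N$. Here we ask whether the graph has $k$ pairwise nonadjacent vertices.

\paragraph{The election.}
The coalition parties are the vertices, and the outsiders are $o_1,\ldots,o_q$. Let $B=q$. Each edge $\{u,v\}$ has a voter who charges $1$ per inversion and ranks
\[
u\succ v\succ o_1\succ\cdots\succ o_q\succ\text{the other vertices}.
\]
All other voters charge $B+1$ per inversion, so they cannot be bribed. Of these, $kN$ rank $o_1$ first, and $N-\deg(u)$ rank $u$ first for each vertex $u$. These prices are valid for both bribery types. Set $\varphi=1/2$ and $t=N/n$, so that a party needs $N$ votes to be active.

\paragraph{Correctness.}
Given an independent set of size $k$, let every edge that meets it vote for its endpoint in the set. This takes at most one inversion per edge, within the coalition. Each of the $k$ vertices now has $N$ votes, and the outsiders have $kN$ votes in total. So the bribe succeeds.

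Conversely, take a successful bribe within the budget. An edge voter cannot vote for a vertex other than its endpoints, since that takes more than $q$ inversions. So a vertex has at most $N$ votes, and it is active only if all its edges vote for it. The active vertices are therefore independent. Since $o_1$ has at least $kN$ active votes and $\varphi=1/2$, at least $k$ vertices are active.\qed

\section{Proof of Theorem~\ref{thm:bordaswap}}\label{app:bordaswap}
We ask whether the graph has a clique of size $k$. Let $K=k+\binom k2$. We may assume $K\le N+q$, since otherwise the answer is no.

\paragraph{The election.}
The coalition parties are the vertices and the edges, and there is one outsider $o$. The single voter ranks
\[
o\succ\text{the vertices}\succ\text{the edges}.
\]
It costs $1$ for a vertex to overtake $o$, and $k+1$ for an edge to overtake one of its endpoints. All other inversions are free. Set $B=k$ and $\varphi=1-(m-1-K)/\binom m2$. If $S$ is the set of parties that overtake $o$, then $o$ gets $m-1-|S|$ of the $\binom m2$ points. So the target is met exactly when $|S|\ge K$.

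\paragraph{Correctness.}
Given a clique of size $k$, move its vertices and edges above $o$, keeping their relative order. No edge overtakes an endpoint, so the cost is $k$, and $|S|=K$.

Conversely, within the budget, $S$ contains at most $k$ vertices, and it contains both endpoints of each of its edges. Then $|S|\ge k+\binom k2$ forces $S$ to be a clique of size $k$ together with its edges.\qed

\section{Proof of Theorem~\ref{thm:bordat}}\label{app:bordat}
We ask whether some set of at most $k$ vertices meets every edge.

\paragraph{The election.}
The outsiders are the edges, and the coalition is $A=\{a_1,\ldots,a_L\}$ with $L=Nq$. Each vertex $u$ has a voter who ranks
\[
\text{the edges at }u\ \succ\ a_1\succ\cdots\succ a_L\ \succ\ \text{the other edges}.
\]
Set $B=k$, $\varphi=1$ and $t=2L/\big(N\binom m2\big)$. A party then needs $2L$ points to be active, and the target is met exactly when no edge is active.

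\paragraph{The prices.}
We need two properties: every change to an order costs at least $1$, and lifting the block $A$ to the top is permissible and costs at most $1$. For $1$-bribery and \$-bribery use unit prices. For coalition-shift-bribery let $s_i(x)=\min(x,1)$. For swap-bribery let $sw_i(x,y)=1$ if $x$ is immediately above $y$ in $O_i$, and $0$ otherwise. Every change inverts some pair that is adjacent in $O_i$, and lifting $A$ inverts at most one such pair.

\paragraph{Correctness.}
Given a vertex cover of size at most $k$, lift $A$ in the orders of its vertices. Each edge is now above $A$ in at most one order, so its score is at most $L+N(q-1)<2L$. The party $a_1$ has at least $N(L-1)\ge2L$ points. So the coalition holds all the seats.

Conversely, a successful bribe within the budget changes at most $k$ orders. If it changed neither endpoint of some edge, that edge would get at least $L$ points from each endpoint and would be active. Hence the changed voters form a vertex cover.\qed

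\end{document}
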